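# Hiding Core–Periphery Structure in Extra Dimensions of Random Geometric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Yuan's core–periphery random geometric graph (CP-RGG) on $[0,1]^m$, the connection radius of a pair is proportional to $p_{11}$, $p_{10}$ or $p_{00}$, according to the number of core vertices in it. Induced stars separate this graph from every homogeneous geometric graph of the same dimension. We ask how many latent dimensions a model without a core needs in order to imitate it. We show that the CP-RGG always has exactly the law of a homogeneous random geometric graph in dimension $e^{O(m)}$, whatever the number of vertices. The dimension required has a sharp transition at $2p_{10}^2=p_{00}^2+p_{11}^2$. At or below this threshold, $m+1$ dimensions give an exact imitation when vertex effects are allowed, and $O(m^2)$ give a homogeneous imitation of any fixed accuracy. Above it, $e^{\Theta(m)}$ dimensions are necessary, even with vertex effects or hyperbolic geometry, and even to reproduce a fixed fraction of the core–periphery edges without inflating the other two blocks.

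**Keywords:** random geometric graph, core–periphery structure, latent space model, sphericity, induced biclique.

## 1. Introduction

A network has core–periphery (CP) structure when a well-connected core holds together a periphery with few internal links [3, 20]. Whether an observed core calls for its own explanation depends on the null model. Kojaku and Masuda [13], for example, show that a single core and periphery can be accounted for by the degree sequence alone. For spatial networks there is a second competing explanation: the latent space may have more dimensions than the analyst assumed.

Yuan [21] introduced the CP-RGG and established thresholds for detecting and recovering its core. His detection test looks for an induced star with more leaves than $\mathbb R^m$ can accommodate. It is valid for every distribution of points in $\mathbb R^m$, but it depends on the dimension. The possible number of leaves grows exponentially with the dimension, so stars cannot rule out a null whose dimension is a large constant multiple of $m$. Latent space models are usually fitted with the dimension as a free parameter, often with vertex effects or negative curvature [12, 16, 17].

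The least dimension in which a graph can be realised with a single radius is its *sphericity* [18]. Frankl and Maehara [9] bound it by $O(\lambda^2\log n)$, where $-\lambda$ is the least adjacency eigenvalue. Bilu and Linial [1] give spectral lower bounds for regular graphs. The biclique $K_{N,N}$ is known to need dimension linear in $N$, both for distances [19] and for dot products [7]. Hoff [11] discusses the limitations of distance models in statistics, and Bläsius, Großkreutz and von der Heydt [2] compare Euclidean and hyperbolic sphericity. These results do not give an upper bound for the CP-RGG that is independent of $n$, or a lower bound for it that survives changing most of the edges.

We ask how many dimensions it takes to hide the core, a question that we have not found in the literature. The answer depends on the sign of
$$\kappa=\frac{2p_{10}^2}{p_{00}^2+p_{11}^2}-1,$$
and is summarised in Table 1. The "ideal" case $p_{11}=p_{10}$ singled out in [21] always has $\kappa>0$.

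*Table 1. Dimension needed to imitate the CP-RGG, for fixed $p_{11},p_{10},p_{00}$ and $\varepsilon\in(0,1)$.*

| Null model | Accuracy | $\kappa\le0$ | $\kappa>0$ |
|---|---|---|---|
| With vertex effects | exact | $m$ or $m+1$ | $e^{\Theta(m)}$ |
| With vertex effects | relative error $\varepsilon$ | at most $m+1$ | $e^{\Theta(m)}$ |
| Homogeneous | relative error $\varepsilon$ | $O(m^2)$ | $e^{\Theta(m)}$ |
| Homogeneous | exact | $e^{O(m)}$ | $e^{\Theta(m)}$ |

The main tool for the lower bounds is an extremal statement (Lemma 4). In dimension $D$, two independent sets whose size is a large *power* of $D$ have few edges between them. General bounds for biclique-free graphs [8, 15] give this only when the size is exponential in $D$.

Section 2 defines the models and the notion of imitation. Section 3 states the results, and Section 4 proves them.

## 2. Models and hypotheses

### 2.1. Notation

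We write $\|\cdot\|$ for the Euclidean norm and $V_m$ for the volume of the unit ball of $\mathbb R^m$. The letter $C$ denotes absolute constants. The terms $o(1)$ and "with high probability" refer to $n\to\infty$ with $m$ fixed.

### 2.2. The graph models

**Definition 1** (CP-RGG [21]). Fix $1>p_{11}\ge p_{10}>p_{00}>0$, and put $p_{01}=p_{10}$. Let $X_1,\dots,X_n$ be uniform on $[0,1]^m$ and $Z_1,\dots,Z_n$ be Bernoulli$(p_n)$, all independent. The graph $G$ joins $u\ne v$ when $\|X_u-X_v\|<r_np_{Z_uZ_v}$. Its core is $\{u:Z_u=1\}$.

We abbreviate the three radii by
$$a=r_np_{00},\qquad b=r_np_{10},\qquad c=r_np_{11}.$$
Note that $\kappa<1$.

**Definition 2** (Homogeneous RGG). For a probability measure $\mu$ on $\mathbb R^D$ and $R>0$, the graph $\mathcal G(\mu,R)$ has $n$ independent positions with law $\mu$, and joins those at distance less than $R$.

**Definition 3** (Latent graph). A finite graph is a *latent graph of dimension $D$* if there are positions $z_u\in\mathbb R^D$ and vertex effects $s_u\in\mathbb R$ such that, for $u\neq v$,
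$$u\sim v\iff\|z_u-z_v\|^2<s_u+s_v.$$

After a change of parameters the condition reads $\alpha_u+\alpha_v+\langle z_u,z_v\rangle>0$, which is the threshold version of the inner-product model of [17]. The class contains every $\mathcal G(\mu,R)$ and every threshold dot-product graph in $\mathbb R^D$. It also contains the intersection graphs of balls of arbitrary radii in $\mathbb R^{D-1}$.

Hyperbolic geometric graphs of dimension $D$ belong to it as well. In the half-space model, the points $(x,h)$ and $(y,h')$ are at distance less than $R$ exactly when
$$\|x-y\|^2+(h-h')^2<4\sinh^2(R/2)\,hh'.\tag{1}$$
Expanding the squares gives vertex effects plus a positive definite bilinear form.

### 2.3. Hypotheses

We test the composite null
$$H_0(D):\ \text{the graph is a latent graph of dimension }D\text{, with arbitrary law,}$$
against $H_1$, under which it is the CP-RGG.

We also consider approximate fits. Let $H$ be a random graph on the vertex set of $G$, coupled with $(X,Z)$ in any way. Write $e_{11}(H)$, $e_{10}(H)$ and $e_{00}(H)$ for its *expected* numbers of core–core, core–periphery and periphery–periphery edges.

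**Definition 4.** The graph $H$ is *$\varepsilon$-close* to $G$ if $e_{ij}(H\triangle G)\le\varepsilon\,e_{ij}(G)$ in each of the three blocks. The *matched ranges* of $H$ are
$$\hat p_{ii}=p_{ii}\bigl(e_{ii}(H)/e_{ii}(G)\bigr)^{1/m},\qquad i=0,1.$$

Errors are counted block by block because the blocks can have very different numbers of edges. The matched range $\hat p_{ii}$ is, asymptotically, the value of $p_{ii}$ that would give $G$ the density of $H$ in that block.

## 3. Results

We assume throughout that
$$r_n\to0,\qquad p_n\le\tfrac12,\qquad np_nr_n^m\to\infty.\tag{2}$$
The last condition makes the core–core radius visible. Under (2),
$$e_{11}(G)\sim\tfrac12n^2p_n^2V_mc^m,\quad e_{10}(G)\sim n^2p_n(1-p_n)V_mb^m,\quad e_{00}(G)\sim\tfrac12n^2(1-p_n)^2V_ma^m.\tag{3}$$
The exact representations below do not use (2).

### 3.1. Hiding the core

**Theorem 1** (Every core can be hidden).

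(i) There are $D\le C^m\log(2p_{11}/p_{00})$, a radius $R$ and a measurable map $F:[0,1]^m\times\{0,1\}\to\mathbb R^D$ such that, for all $x,y,i,j$,
$$\|x-y\|<r_np_{ij}\iff\|F(x,i)-F(y,j)\|<R.$$
Hence $G$ has exactly the law of $\mathcal G(\mu,R)$, where $\mu$ is the law of $F(X_1,Z_1)$.

(ii) With high probability, the sphericity of $G$ is at least $m\log_5\bigl(p_{11}/(2p_{00})\bigr)$.

The bound in (i) does not involve $n$, $r_n$ or $p_n$. In that dimension, no test has power above its level against the homogeneous null with unknown $\mu$. The measure $\mu$ is supported on finitely many flat $m$-dimensional pieces. Part (ii) shows that the logarithmic factor has the right order for each fixed $m$.

When $\kappa\le0$, far fewer dimensions suffice.

**Theorem 2** (Below the threshold). Suppose $\kappa\le0$.

(i) The graph $G$ is a latent graph of dimension $m+1$, and of dimension $m$ if $\kappa=0$. With high probability it is not a latent graph of dimension less than $m$.

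(ii) If $p_{10}^2<p_{00}p_{11}$, then $G$ is a random geometric graph with a single radius in hyperbolic space of dimension $m+1$.

(iii) For $\varepsilon\in(0,1)$ and all large $n$, some $\mathcal G(\mu,R)$ of dimension at most
$$m+2+16(p_{11}/p_{00})^4m^2/\varepsilon^2$$
can be coupled with $G$ so as to be $\varepsilon$-close to it.

### 3.2. Limits on hiding the core

For $\kappa>0$, induced bicliques take over the role that stars play in [21].

**Proposition 1** (Biclique test). Suppose $\kappa>0$ and $D+2\le\exp(\kappa^2m/192)$. Reject $H_0(D)$ when the graph contains an induced $K_{D+2,D+2}$. This test has no type I error, and its type II error tends to zero.

A forbidden subgraph does not exclude a good approximate fit. Our main result does.

**Theorem 3** (Converse). For every $\varepsilon\in(0,1)$ there is $K_\varepsilon$, depending only on $\varepsilon$, with the following property. Fix $D\ge1$. For each large $n$, let $H$ be a random latent graph of dimension $D$, coupled with $G$ so that $e_{10}(H\cap G)\ge\varepsilon\,e_{10}(G)$. Then
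$$\liminf_{n\to\infty}\bigl(\hat p_{00}^2+\hat p_{11}^2\bigr)\ \ge\ 2p_{10}^2\left(1-K_\varepsilon\sqrt{\frac{\log(2D)}{m}}\right).\tag{4}$$

The main term is attained in dimension $m$. If $q_0^2+q_1^2=2p_{10}^2$, the choice $z_u=X_u$, $s_u=r_n^2q_{Z_u}^2/2$ keeps every core–periphery edge and has $\hat p_{ii}\to q_i$. By (4), subexponentially many extra dimensions cannot improve this trade-off to first order, even if 99% of those edges may be discarded.

The obstruction comes from positivity. If one coordinate could enter the squared distance with a negative sign, the construction of Theorem 2(i) would work for every $\kappa$. Arguments based only on rank or VC dimension therefore cannot prove Theorem 3.

### 3.3. Sharpness of the threshold

Let $D_\varepsilon^{\rm lat}(m)$ be the least $D$ such that, for all large $n$, some random latent graph of dimension $D$ is $\varepsilon$-close to $G$. Define $D_\varepsilon^{\rm hom}(m)\ge D_\varepsilon^{\rm lat}(m)$ in the same way using the graphs $\mathcal G(\mu,R)$.

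**Corollary 1.** Fix $p_{11},p_{10},p_{00}$ and $\varepsilon\in(0,1)$, and assume (2) for each $m$.

(a) If $2p_{10}^2\le p_{00}^2+p_{11}^2$, then $D_\varepsilon^{\rm lat}(m)\le m+1$ and $D_\varepsilon^{\rm hom}(m)=O(m^2)$.

(b) If $2p_{10}^2>p_{00}^2+p_{11}^2$, then both quantities are $e^{\Theta(m)}$ as $m\to\infty$. This also holds for $\varepsilon=0$.

Our constants are large, so Proposition 1 and Theorem 3 are informative only for large $m$. We do not determine the constant in the exponent in (b). Nor do we know whether an *exact* homogeneous Euclidean representation of polynomial dimension exists when $\kappa\le0$.

## 4. Proofs

**Proof strategy.** For the upper bounds, we cut the cube into cells and displace each cell into new dimensions. This adapts the colouring construction of non-isometric maps that preserve unit distances [4], combined with nearly orthogonal vectors as in [9].

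For the lower bounds, we place peripheral and core points on spheres in orthogonal subspaces, as in Lenz's construction [6]. When $\kappa>0$, both spheres can be large enough to carry exponentially large independent sets. A random similarity turns each cross pair of this configuration into a uniformly chosen core–periphery edge. Lemma 4 then shows that a low-dimensional latent graph must lose most of these pairs.

### 4.1. Lemmas

On $\mathbb R^{D+1}\times\mathbb R$, consider the Lorentz form
$$[(w,t),(w',t')]=\langle w,w'\rangle-tt'.$$
Call $(w,t)$ a *future* vector if $t>\|w\|$. Any two future vectors have negative product.

The *boost* with unit direction $e$ and parameter $s$ fixes the part of $w$ orthogonal to $e$, and sends $(\langle w,e\rangle,t)$ to
$$\bigl(\langle w,e\rangle\cosh s+t\sinh s,\ \ t\cosh s+\langle w,e\rangle\sinh s\bigr).$$
Boosts preserve the form and the set of future vectors.

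**Lemma 1** (Lorentz representation). The vertices of a latent graph of dimension $D$ can be given vectors $\xi_u=(w_u,t_u)$ such that:

(a) $[\xi_u,\xi_v]$ is positive for adjacent vertices, negative for distinct non-adjacent vertices, and nonzero for $u=v$;

(b) the convex hull of the vectors of any $D+2$ pairwise non-adjacent vertices contains a future vector.

In particular, the graph has no induced $K_{D+2,D+2}$.

The last assertion is the analogue, with vertex effects, of the biclique bounds in [7, 19].

*Proof.* Decrease the $s_u$ slightly, so that the graph is unchanged, no $s_u$ vanishes and no pair is exactly at the threshold. Put
$$q_u=\|z_u\|^2-s_u,\qquad w_u=(2z_u,1-q_u),\qquad t_u=1+q_u.$$
Then
$$[\xi_u,\xi_v]=4\langle z_u,z_v\rangle-2q_u-2q_v=2\bigl(s_u+s_v-\|z_u-z_v\|^2\bigr),$$
which gives (a).

For (b), Radon's theorem gives convex combinations $\xi=(2z,1-q,1+q)$ and $\xi'=(2z,1-q',1+q')$ with disjoint supports and the same $z$. Say $q\ge q'$. Then
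$$[\xi,\xi]=4\|z\|^2-4q\le[\xi,\xi']<0.$$
Thus $q>0$, and $\xi$ is a future vector.

The two sides of an induced $K_{D+2,D+2}$ would give two future vectors with positive product, which is impossible. ∎

**Lemma 2** (Nearly orthogonal vectors). If $N\ge2$, $\tau>0$ and $q\ge4\tau^{-2}\log N$, then $\mathbb R^q$ contains $N$ unit vectors whose pairwise inner products lie in $[-\tau,\tau]$.

*Proof.* This is standard. Choose the vectors independently and uniformly from $\{\pm q^{-1/2}\}^q$. By Hoeffding's inequality, each of the $\binom N2$ pairs fails with probability at most $2e^{-q\tau^2/2}\le2N^{-2}$. ∎

**Lemma 3** (Moments of an independent set). Consider $M$ vectors in $\mathbb R^d$ whose pairwise inner products are at most $1$.

(a) At most $4d$ of them have squared norm greater than $2d$.

(b) Suppose that all have squared norm at most $2d$, and that $M\ge(2d)^{2k+1}$ for an integer $k\ge2$. Let $y$ be uniform among them, and let $\lambda_i$ be the eigenvalues of $\mathbb E\,yy^{\mathsf T}$. Then
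$$\|\mathbb Ey\|\le2,\qquad\sum_i\lambda_i^2\le4,\qquad\sum_{i:\lambda_i\le1/k}\lambda_i^2\le\frac{11}k.$$

The last inequality says that the second-moment matrix is close to one of bounded rank, whatever $d$ is.

*Proof.* (a) We use a polynomial bound of Delsarte type [5]. Suppose there are $M'$ such vectors, and let $x_{uv}$ be the cosines of their angles. Then $x_{uv}\le1/(2d)$ for $u\ne v$. The matrix $(x_{uv})$ is positive semidefinite of rank at most $d$, so $\sum x_{uv}\ge0$ and $\sum x_{uv}^2\ge M'^2/d$. Therefore
$$2M'\ge\sum_{u,v}(1+x_{uv})\Bigl(x_{uv}-\frac1{2d}\Bigr)\ge\frac{M'^2}{2d}.$$

(b) *Step 1: moments.* Let $y'$ be an independent copy of $y$, and put $P=\langle y,y'\rangle$. Since $\mathbb EP^{2k+1}=\|\mathbb Ey^{\otimes(2k+1)}\|^2\ge0$,
$$\mathbb E|P|^{2k+1}\le2\,\mathbb EP_+^{2k+1}\le2\bigl(1+(2d)^{2k+1}/M\bigr)\le4.$$
Hence $\mathbb E|P|^j\le4$ for $1\le j\le2k+1$. The cases $j=1,2$ are the first two claims.

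*Step 2: small eigenvalues.* Use coordinates in an eigenbasis. Let $S=\{i:\lambda_i\le1/k\}$ and
$$T=\sum_{i\in S}\lambda_i^2=\mathbb E\sum_{i\in S}\lambda_iy_i^2.$$
With $\alpha$ ranging over multi-indices supported on $S$, Jensen's inequality and Step 1 give
$$T^k\le\sum_{|\alpha|=k}\frac{k!}{\alpha!}\lambda^\alpha\,\mathbb Ey^{2\alpha},\qquad\sum_{|\beta|=2k}\frac{(2k)!}{\beta!}(\mathbb Ey^\beta)^2=\mathbb EP^{2k}\le4.$$
By Cauchy–Schwarz,
$$T^{2k}\le4\binom{2k}k^{-1}\sum_{|\alpha|=k}\ \prod_{i\in S}\binom{2\alpha_i}{\alpha_i}\lambda_i^{2\alpha_i}.$$

We may assume $T\ge2/k$. Put $x=k/(4T)$, so that $x\lambda_i^2\le1/8$ on $S$. For $0\le s\le1/8$ we have $\sum_j\binom{2j}js^j=(1-4s)^{-1/2}\le e^{4s}$. The sum over $\alpha$ is therefore at most $x^{-k}e^{4xT}=(4eT/k)^k$. Since $\binom{2k}k\ge2^k$, we obtain $T\le2e\,4^{1/k}/k\le11/k$. ∎

**Lemma 4** (Two independent sets span few edges). For every $\varepsilon\in(0,1)$ there is an integer $K$ with the following property. If $I,J$ are disjoint independent sets of size $N\ge(2D+2)^K$ in a latent graph of dimension $D$, then there are fewer than $\varepsilon N^2$ edges between them.

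Step 1 below is the usual density-increment search for one regular pair [14]. Step 2 is a truncated form of Hersch's centring by Möbius maps [10].

*Proof.* Put $d=D+1$. Choose $k\ge2$ with $(44/k)^{1/4}\le\varepsilon/8$, and set
$$\theta=\frac{\varepsilon}{144k^2},\qquad\gamma=\frac{\theta^4}8.$$
Choose $K$ with $2^{K-2k-1}\ge400\,\varepsilon^{-1/\gamma}$. Suppose that the edge density between $I$ and $J$ is at least $\varepsilon$.

*Step 1: a quasirandom pair.* Choose nonempty $I_1\subseteq I$ and $J_1\subseteq J$ to maximise $\delta\,(|I_1||J_1|/N^2)^\gamma$, where $\delta$ is the density between them. The maximum is at least $\varepsilon$, so
$$\delta\ge\varepsilon,\qquad|I_1|,|J_1|\ge\varepsilon^{1/\gamma}N\ge400(2d)^{2k+1}.$$

Let $B$ be the edge indicator on $I_1\times J_1$, equipped with the uniform probability measure. By maximality, the integral of $B-\delta$ over a rectangle of measure $x$ is at most $\delta(x^{1-\gamma}-x)\le\gamma$. It is at least $-2\gamma$, because the total integral is zero and the complement of a rectangle is a disjoint union of two rectangles. Thus $|\mathbb E(B-\delta)f(u)g(v)|\le8\gamma$ whenever $|f|,|g|\le1$.

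The fourth power of the operator norm of $W=B-\delta$ is at most
$$\mathbb E\,W(u,v)W(u,v')W(u',v)W(u',v').$$
Fixing $u',v'$ and using the previous bound shows that this is at most $8\gamma=\theta^4$. Hence, for all $f$ and $g$,
$$|\mathbb E(B-\delta)f(u)g(v)|\le\theta\|f\|_2\|g\|_2.\tag{5}$$

*Step 2: centring.* Take the vectors of Lemma 1. Applying a composition of boosts to all of them preserves (a) and (b) of that lemma. Put $L=16d^2$ and
$$\Phi=\sum_{u\in I_1}\log\bigl(\|w_u\|^2+Lt_u^2\bigr).$$
This is bounded below by $\sum_u\log|[\xi_u,\xi_u]|$, which is finite and invariant under boosts.

The derivative of $\Phi$ along the boost in direction $e$ is $2(1+1/L)\langle\sum_u\psi_u,e\rangle$, where
$$\psi_u=\frac{Lt_uw_u}{\|w_u\|^2+Lt_u^2},\qquad\|\psi_u\|\le\frac{\sqrt L}2=2d.$$
The second derivative of each summand is continuous in $(\xi_u,e)$ and homogeneous of degree zero in $\xi_u\neq0$, so it is uniformly bounded. Consequently the first derivatives are as small as we wish once $\Phi$ is close enough to its infimum over compositions of boosts. We may therefore assume that
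$$\Bigl\|\sum_{u\in I_1}\psi_u\Bigr\|\le1.\tag{6}$$

*Step 3: removing exceptional vertices.* By Lemma 1(b), each of $I_1,J_1$ has at most $d$ vertices with $t_u\le0$. Remove them, and put $y_u=w_u/t_u\in\mathbb R^d$ for the others. Then $\langle y_u,y_v\rangle>1$ for adjacent pairs, and $\langle y_u,y_v\rangle<1$ for non-adjacent pairs.

By Lemma 3(a), removing at most $4d$ more vertices from each side leaves sets $I_2,J_2$ on which $\|y_u\|^2\le2d$. Each retains at least half of its side. So (5) holds on $I_2\times J_2$, with its uniform measure, with $2\theta$ in place of $\theta$.

On $I_2$ we have $\psi_u=y_u/(1+\|y_u\|^2/L)$, so $\|\psi_u-y_u\|\le(2d)^{3/2}/L<1/5$. Let $y$ and $y'$ be the vectors of independent uniform vertices of $I_2$ and $J_2$. By (6),
$$\|\mathbb Ey\|\le\frac15+\frac{1+10d^2}{|I_2|}\le\frac14.$$

*Step 4: conclusion.* Lemma 3(b) applies to both $y$ and $y'$. Put $P=\langle y,y'\rangle$, so that $\mathbb EP\le\frac14\cdot2=\frac12$. In an eigenbasis of $\mathbb E\,yy^{\mathsf T}$, write $P=P_1+P_2$, where $P_1=\sum_{\lambda_i>1/k}y_iy_i'$.

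There are at most $4k^2$ terms in $P_1$, and $\mathbb Ey_i^2,\mathbb Ey_i'^2\le2$. Thus $|\mathbb E(B-\delta)P_1|\le16k^2\theta$. For the remaining part, Cauchy–Schwarz gives
$$\mathbb EP_2^2=\sum_{\lambda_i\le1/k}\lambda_i\,\mathbb Ey_i'^2\le2\sqrt{11/k}.$$
Since $P>1$ wherever $B=1$,
$$\delta-2\theta\le\mathbb EB\le\mathbb E(BP)\le\frac\delta2+16k^2\theta+(44/k)^{1/4}.$$
Hence $\delta/2\le18k^2\theta+\varepsilon/8=\varepsilon/4$, contradicting $\delta\ge\varepsilon$. ∎

**Lemma 5** (Displacing the cells). Put $d_*=25^m$. Let $\rho>0$, $L\ge3$, $\sigma\in\{-1,1\}$ and $d\in[d_*,3d_*]$. There are a finite measurable partition of $[0,1]^m$ into cells of diameter less than $\rho$, and a map $g:[0,1]^m\to\mathbb R^Q$ that is constant on cells, with $Q\le C^m\log L$ and $\|g\|^2=d$. For $x,y$ in different cells,
$$\langle g(x),g(y)\rangle=\sigma\ \text{ if }\|x-y\|\le3\rho,\qquad\langle g(x),g(y)\rangle\le1\ \text{ if }\|x-y\|\le L\rho.$$

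*Proof.* Take the Voronoi cells of a maximal $\rho/3$-separated subset of the cube, breaking ties in a fixed order. Every point is within $\rho/3$ of its centre. By volume, at most $(6t+1)^m$ centres lie within $t\rho$ of a given one.

Form a graph $\Gamma$ by joining cells whose centres are within $4\rho$, and add a loop at every cell. Each cell meets at most $d_*$ edges, counting its loop.

Colour the edges greedily in two ways:

- The colouring $\chi_1$ distinguishes any two edges that have equal or adjacent endpoints. It needs at most $2d_*^2$ colours.
- The colouring $\chi_2$ distinguishes any two edges having endpoints whose centres are within $(L+1)\rho$. It needs at most $2d_*(6L+7)^m$ colours.

Assign orthonormal vectors $f_i$ to the colours of $\chi_1$. Assign unit vectors $\eta_j$ to the colours of $\chi_2$, using Lemma 2 with $\tau=1/(4d_*^2)$. The vectors $\omega_e=f_{\chi_1(e)}\otimes\eta_{\chi_2(e)}$ lie in a space of dimension at most $C^m\log L$.

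On a cell $A$ with $\deg A$ non-loop edges, put
$$g=\sqrt{d-\deg A}\;\omega_{\mathrm{loop}(A)}+\sum_{e\ni A,\ e\text{ not a loop}}\pm\,\omega_e,$$
where the signs at the two ends of each edge have product $\sigma$. By the choice of $\chi_1$, we have $\|g\|^2=d$, and adjacent cells have inner product exactly $\sigma$. This covers all pairs in different cells with $\|x-y\|\le3\rho$.

Distinct non-adjacent cells share no edge. The absolute values of the coefficients of each sum to at most $\sqrt{d_*d}\le2d_*$. If such cells contain points within $L\rho$ of each other, the choice of $\chi_2$ bounds their inner product by $4d_*^2\tau=1$. ∎

**Lemma 6** (Finite patterns occur). Fix finitely many distinct points of $\mathbb R^m$ with labels in $\{0,1\}$, such that no pair with labels $i,j$ is at distance exactly $p_{ij}$. With high probability, $G$ contains an induced copy of the graph that they define with radii $p_{ij}$.

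*Proof.* For some $\delta>0$, the $\delta$-balls around the points are disjoint, and moving the points within them does not change the graph. Scale by $r_n$ and translate into the cube. By (2), each ball contains a vertex with the required label with high probability. ∎

### 4.2. Proof of Theorem 1

**(i)** Put $\rho_0=a$, $\rho_1=c$ and $R^2=(4d_*+5)c^2$. Let $g_i$ be given by Lemma 5 with $\rho=\rho_i$, $L=R/\rho_i$ and
$$(\sigma_0,d_0)=(1,\,2d_*+3),\qquad(\sigma_1,d_1)=(-1,\,d_*).$$
Define $\theta_i$ by $R^2=\rho_i^2+2\theta_i(d_i-\sigma_i)$. Then $\theta_1=2c^2$ and $0<\theta_0\le\frac32c^2$. Since $b\le c$,
$$h^2:=R^2-b^2-\theta_0d_0-\theta_1d_1=\frac{a^2+c^2}2-b^2+\theta_1-\theta_0\ge0.$$
Set
$$F(x,0)=\bigl(x,\sqrt{\theta_0}\,g_0(x),0,0\bigr),\qquad F(x,1)=\bigl(x,0,\sqrt{\theta_1}\,g_1(x),h\bigr).$$
As $\log(R/a)\le Cm\log(2c/a)$, the dimension is at most $C^m\log(2c/a)$.

For different labels,
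$$\|F(x,0)-F(y,1)\|^2-R^2=\|x-y\|^2-b^2,$$
as required. Two points with label $i$ in the same cell keep their distance, which is less than $\rho_i\le R$. They are therefore adjacent in both graphs.

For two points with label $i$ in different cells,
$$\|F(x,i)-F(y,i)\|^2-R^2=\|x-y\|^2-\rho_i^2+2\theta_i\bigl(\sigma_i-\langle g_i(x),g_i(y)\rangle\bigr).$$
There are three cases.

- If $\|x-y\|\le3\rho_i$, the last term vanishes, so the two graphs agree.
- If $3\rho_i<\|x-y\|\le R$, the last term is at least $0$ for $i=0$ and at least $-8c^2$ for $i=1$. The right side is then positive, and the pair is non-adjacent in both graphs.
- If $\|x-y\|>R$, the first block of coordinates already separates the images by more than $R$.

**(ii)** In an open ball of radius $p_{11}/2$, choose a maximal set with pairwise distances greater than $p_{00}$. By volume it has at least $(p_{11}/(2p_{00}))^m$ points. Label them peripheral, and put a core point very near each, in general position. By Lemma 6 this pattern occurs in $G$ with high probability.

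Its core vertices form a clique, and its peripheral vertices form an independent set dominated by that clique. In a realisation with radius $R$ in $\mathbb R^D$, the peripheral points are $R$-separated and lie within $2R$ of one core point. By volume there are at most $5^D$ of them. ∎

### 4.3. Proof of Theorem 2

Put $h^2=(a^2+c^2)/2-b^2$, which is nonnegative because $\kappa\le0$.

**(i)** Take $z_u=(X_u,hZ_u)$, with $s_u=c^2/2$ on the core and $s_u=a^2/2$ on the periphery. This represents $G$, and $h=0$ when $\kappa=0$.

For the lower bound, take $D+2$ vertices $v_i$ of a latent graph of dimension $D$, and a nonzero affine dependence $(\lambda_i)$ of their positions. The sum
$$\sum_i\lambda_i\bigl(s_u+s_{v_i}-\|z_u-z_{v_i}\|^2\bigr)$$
does not depend on $u$. After changing the sign of $\lambda$, we may assume it is nonpositive. Then no other vertex is adjacent to exactly those $v_i$ with $\lambda_i>0$.

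On the other hand, every subset of the $m+1$ vertices of a small enough simplex in $\mathbb R^m$ is strictly cut out by a ball of radius $p_{00}$. By Lemma 6, with high probability $G$ has $m+1$ vertices on which all neighbourhood patterns occur. Hence $D\ge m$.

**(ii)** Choose $R$ so that $s=2\sinh(R/2)$ satisfies $s^2=(c-a)^2/(ac-b^2)$. Place peripheral vertices at $(X_u,a/s)$ and core vertices at $(X_u,c/s)$. By (1), the three squared connection radii are $a^2$, $c^2$ and $ac-(c-a)^2/s^2=b^2$.

**(iii)** Put $\beta=(c^2-a^2)/a^2$ and $Q=\lceil16m^2\beta^2/\varepsilon^2\rceil$. Partition the cube into finitely many cells of diameter less than $a$. Let $g$ take independent uniform values in $\{\pm Q^{-1/2}\}^Q$ on the cells. Set $R=c$ and
$$F(x,0)=\Bigl(x,\sqrt{(c^2-a^2)/2}\;g(x),0\Bigr),\qquad F(x,1)=(x,0,h).$$
All pairs containing a core vertex are represented correctly, and so are peripheral pairs in one cell.

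Peripheral points in different cells are joined exactly when $\|x-y\|^2<a^2(1+\beta W)$, where $W=\langle g(x),g(y)\rangle$ is an average of $Q$ independent signs. We have
$$\mathbb EW^2=1/Q,\qquad\mathbb Ee^{t|W|}\le2e^{t^2/(2Q)}.$$
Put $\nu=m\beta/\sqrt Q\le\varepsilon/4$. Averaged over $g$, the probability that a peripheral pair is wrong is at most $V_ma^m$ times
$$\mathbb E\bigl|(1+\beta W)_+^{m/2}-1\bigr|\le\mathbb E\bigl[m\beta|W|e^{m\beta|W|}\bigr]\le\sqrt2\,\nu e^{\nu^2}\le\frac\varepsilon2.$$
Fix a realisation of $g$ that does at least as well as the average. By (3), the resulting homogeneous graph is $\varepsilon$-close to $G$ for large $n$. Its dimension is $m+Q+1$. ∎

### 4.4. Proof of Proposition 1

Lemma 1 shows that there is no type I error. Put $N=D+2$. The hypothesis gives $64\kappa^{-2}\log N\le m/3\le\lfloor m/2\rfloor$. By Lemma 2, there are unit vectors $u_1,\dots,u_N\in\mathbb R^{\lfloor m/2\rfloor}$ with inner products at most $\kappa/4$.

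Put $\ell=\sqrt{(1+\kappa)/2}$. Place peripheral points $\ell p_{00}u_i$ and core points $\ell p_{11}u_i$ in two orthogonal subspaces of $\mathbb R^m$. Every cross distance equals $p_{10}$. Two points with the same label $j$ are at squared distance at least $(1+\kappa)(1-\kappa/4)p_{jj}^2>p_{jj}^2$.

Shrinking the configuration slightly gives an induced $K_{N,N}$ with no pair at the threshold. Lemma 6 completes the proof. ∎

### 4.5. Proof of Theorem 3

Let $K$ be given by Lemma 4 for $\varepsilon/2$, enlarged so that $4^K\ge4/\varepsilon$. Put
$$N=(2D+2)^K,\qquad\tau=\sqrt{12\log N/m}.$$
Since $3\tau\le15\sqrt{K\log(2D)/m}$, it suffices to prove that the lower limit in (4) is at least $2p_{10}^2(1-3\tau)$. We may assume $3\tau<1$.

Suppose this fails. Along a subsequence, $\hat p_{00}\le q_0$ and $\hat p_{11}\le q_1$ for constants $q_0,q_1>0$ with
$$q_0^2+q_1^2=2p_{10}^2(1-3\tau).$$

*Step 1: the configuration.* Lemma 2 gives unit vectors $u_1,\dots,u_N\in\mathbb R^{\lfloor m/2\rfloor}$ with inner products at most $\tau$. Put $\ell=r_n/\sqrt{2(1-3\tau)}$. Place $x_i=\ell q_0u_i$ and $y_i=\ell q_1u_i$ in two orthogonal subspaces of $\mathbb R^m$.

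All these points have norm at most $b$, and $\|x_i-y_j\|=b$ for all $i,j$. Since $(1-\tau)/(1-3\tau)\ge e^{2\tau}$, for $i\ne j$ we have
$$\|x_i-x_j\|\ge e^\tau r_nq_0,\qquad\|y_i-y_j\|\ge e^\tau r_nq_1.\tag{7}$$

*Step 2: a random similarity.* Let $\zeta$ be uniform on $[b,1-b]^m$, let $O$ be a uniform orthogonal matrix, and let $\lambda$ have density $m\lambda^{m-1}$ on $[0,1]$. Take them independent of each other and of $(X,Z,H)$. Put $Tx=\zeta+\lambda Ox$.

For distinct points $x,x'$ of the configuration, $Tx-Tx'$ is uniform in the ball of radius $\|x-x'\|$ and is independent of $\zeta$. The density of $(Tx,Tx')$ is therefore at most
$$\frac{1+o(1)}{V_m\|x-x'\|^m}.\tag{8}$$

*Step 3: rounding to vertices.* By (2), we can partition the cube into congruent subcubes of side $s_n=o(r_n)$ with $np_ns_n^m\to\infty$. Call a subcube *typical* if it contains at least $1-\delta_n$ times the expected number of vertices of each label. By Chebyshev's inequality, we can choose $\delta_n\to0$ so that a given subcube is typical with probability $1-o(1)$.

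Replace each $Tx_i$ by a uniformly chosen peripheral vertex of its subcube, and each $Ty_j$ by a uniformly chosen core vertex of its subcube, independently. Call the resulting sets $I$ and $J$.

Let $\mathcal E$ be the event that the $2N$ subcubes are distinct and typical, and that every pair in $I\times J$ is an edge of $G$. The number $N$ is fixed, $0<\lambda<1$ almost surely, and rounding moves points by $o(r_n)$. Hence $\mathbb P(\mathcal E)\to1$.

*Step 4: the laws of the pairs.* Condition on $(X,Z,H)$. Let $u$ be a peripheral vertex and $v$ a core vertex. By (8) and (3), the probability that $\mathcal E$ holds and $(Tx_i,Ty_j)$ is rounded to $(u,v)$ is at most
$$\frac{(1+o(1))\,s_n^{2m}}{V_mb^m}\cdot\frac1{n(1-p_n)s_n^m\cdot np_ns_n^m}=\frac{1+o(1)}{e_{10}(G)}.$$
The $o(1)$ is deterministic and uniform in $u,v$.

Sum over the core–periphery edges of $G$ that are missing from $H$, and take expectations. On $\mathcal E$, let $Y$ be the density of $H$ between $I$ and $J$. We obtain $\mathbb E[(1-Y)\mathbf 1_{\mathcal E}]\le1-\varepsilon+o(1)$, so
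$$\mathbb E[Y\mathbf 1_{\mathcal E}]\ge\varepsilon-o(1).\tag{9}$$

Similarly, by (7) and (8), the probability that $\mathcal E$ holds and $(Tx_i,Tx_j)$ is rounded to a given ordered peripheral pair is at most
$$\frac{(1+o(1))\,e^{-\tau m}}{n^2(1-p_n)^2V_m(r_nq_0)^m}.$$
Since $\hat p_{00}\le q_0$, the expected number of ordered peripheral pairs adjacent in $H$ is at most $1+o(1)$ times the denominator. The same calculation applies to the core.

A union bound shows that the probability that $\mathcal E$ holds and $I$ or $J$ is not independent in $H$ is at most
$$(1+o(1))N^2e^{-\tau m}\le(1+o(1))N^{-10}\le\varepsilon/4+o(1).$$

*Step 5: conclusion.* When both sets are independent, Lemma 4 gives $Y<\varepsilon/2$. Thus $\mathbb E[Y\mathbf 1_{\mathcal E}]\le3\varepsilon/4+o(1)$, contradicting (9). ∎

### 4.6. Proof of Corollary 1

Part (a) is contained in Theorem 2, and the upper bound in (b) is Theorem 1(i).

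Let $\kappa>0$, and let $H$ be a latent graph of dimension $D$ that is $\varepsilon$-close to $G$. Then $e_{10}(H\cap G)\ge(1-\varepsilon)e_{10}(G)$ and $\hat p_{ii}\le2^{1/m}p_{ii}$. For all large $m$, Theorem 3 gives
$$K_{1-\varepsilon}\sqrt{\frac{\log(2D)}m}\ \ge\ 1-\frac{4^{1/m}}{1+\kappa}\ \ge\ \frac\kappa3.$$
Hence $D\ge\frac12\exp\bigl(\kappa^2m/(9K_{1-\varepsilon}^2)\bigr)$. An exact representation is $\frac12$-close, so the case $\varepsilon=0$ follows as well. ∎
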